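\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Xrep}{X_{\mathrm{rep}}}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the error bound for spherical proxy surfaces in 3D Laplace problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The proxy surface method compresses a far-field block of a Laplace kernel matrix by computing an interpolative decomposition against a small set of points on an enclosing surface. Xing and Chow bounded its error in 3D when that surface is a sphere and the points form an equal-weight quadrature rule exact to degree $2c$. We give a short proof of their bound with the same hypotheses and constants. Spherical harmonics are not used: the main step compares the trace of one matrix with its rank and Frobenius norm. The proof also covers positive unequal weights and, for a fixed ratio of radii, gains a factor $O(c^{-1/2})$ in the truncation term.
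\end{abstract}

\end{frontmatter}

\section{Introduction}

$\mathcal{H}^2$ matrices \cite{hackbusch} and related formats allow fast multiplication and direct solution for the dense matrices of discretized integral equations. When such a format is built by interpolative decomposition (ID) \cite{cheng}, much of the work goes into compressing blocks $K(X_0,Y_0)$ that couple a cluster $X_0$ to a large set $Y_0$ of distant points. The \emph{proxy surface method}, used by Martinsson and Rokhlin \cite{martinsson} and by Ho and Greengard \cite{ho}, compresses $K(X_0,Y_p)$ instead, where $Y_p$ is a small set on a surface separating $X_0$ from $Y_0$.

For the 3D Laplace kernel, Xing and Chow \cite{xingchow} bounded the resulting error when $Y_p$ is an equal-weight quadrature rule on a sphere, exact to degree $2c$. Their proof expands the error in spherical harmonics, quotes the multipole remainder estimate, and recovers the leading coefficients by quadrature. It then bounds the recovered sum using discrete orthogonality and the addition theorem. The later 3D analysis of Fikl and Kl\"ockner \cite{fikl} is also based on spherical harmonics. Ye, Xia and Ying \cite{ye} and Lepilov and Xia \cite{lepilov} use contour integrals, which apply to kernels in the complex plane.

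In this paper, we prove the bound of \cite{xingchow} in full without spherical harmonics. We sample a polynomial on rotated copies of $Y_p$, chosen so that the value to be estimated fills the diagonal of the matrix of samples. The trace of this matrix then gives the estimate. Beyond elementary linear algebra, the proof needs only the binomial series and the maximum principle.

\section{Background}

An ID of a matrix $G$ is an approximation $G\approx UG_J$, where $G_J$ consists of some of the rows of $G$. It has \emph{precision} $\varepsilon$ if every row of $G-UG_J$ has 2-norm at most $\varepsilon$. The strong rank-revealing QR factorization \cite{gu} computes an ID in which the entries of $U$ are bounded by a prescribed constant $C\geqslant 1$.

For finite sets $X$ and $Y$, write $K(X,Y)=(K(x,y))_{x\in X,\,y\in Y}$, and write $f(Y)$ for the vector of values of a function $f$ on $Y$. The proxy surface method computes an ID
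\begin{equation}\label{eq:proxy}
K(X_0,Y_p)\approx UK(\Xrep,Y_p),\qquad \Xrep\subset X_0,
\end{equation}
and reuses $U$ and $\Xrep$ for the block of interest:
\begin{equation}\label{eq:target}
K(X_0,Y_0)\approx UK(\Xrep,Y_0).
\end{equation}
The problem is to bound the error of \eqref{eq:target} in terms of the error of \eqref{eq:proxy}.

\section{Main result}

We keep the setting and notation of \cite{xingchow}. Let $K(x,y)=1/|x-y|$ and $0<r_1<r_2$, and put
\[
\mathcal{X}=\{|x|<r_1\},\qquad \mathcal{Y}=\{|y|\geqslant r_2\},\qquad \Gamma=\{|y|=r_2\}
\]
in $\mathbb{R}^3$. The sets $X_0\subset\mathcal{X}$, $Y_0\subset\mathcal{Y}$ and $Y_p=\{y_1,\dots,y_N\}\subset\Gamma$ are finite and nonempty. For $x_i\in X_0$, let $u_i^T$ be the corresponding row of $U$ and define
\begin{equation}\label{eq:error}
e_i(y)=K(x_i,y)-u_i^TK(\Xrep,y).
\end{equation}
The errors in row $i$ of \eqref{eq:proxy} and \eqref{eq:target} are then $e_i(Y_p)$ and $e_i(Y_0)$. We abbreviate the root mean square over the proxy points by
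\[
\|f\|=\|f(Y_p)\|_2/\sqrt{N}.
\]
The following pointwise bound is Proposition~1 of \cite{xingchow}.

\begin{proposition}\label{prop:main}
Let $c\geqslant0$ be an integer. Suppose that every polynomial of degree at most $2c$ has the same mean over $Y_p$ as over the sphere $\Gamma$. Then, for all $x_i\in X_0$ and $y\in\mathcal{Y}$,
\begin{equation}\label{eq:bound}
|e_i(y)|\leqslant(c+1)\|e_i\|+(c+2)\delta_i,\qquad
\delta_i=\frac{1+|\Xrep|\,\|u_i\|_\infty}{r_2-r_1}\left(\frac{r_1}{r_2}\right)^{c+1}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: every real polynomial $q$ of degree at most $c$ satisfies}
\begin{equation}\label{eq:poly}
|q(y)|\leqslant(c+1)\|q\|,\qquad y\in\Gamma.
\end{equation}
Fix $y\in\Gamma$, choose rotations $R_j$ with $R_jy_j=y$, and form the $N\times N$ matrix
\[
A_{jk}=q(R_jy_k).
\]
It has three properties.
\begin{itemize}
\item $\tr A=Nq(y)$, since every diagonal entry is $q(y)$.
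\item $\|A\|_F=N\|q\|$. Indeed, $(q\circ R_j)^2$ and $q^2$ have the same mean over $\Gamma$, and hence over $Y_p$, so every row has squared norm $N\|q\|^2$.
\item $\rank A\leqslant(c+1)^2$. Each row samples a polynomial of degree at most $c$ on $Y_p$. Since $z_3^2=r_2^2-z_1^2-z_2^2$ for $z\in\Gamma$, such a polynomial reduces to $g(z_1,z_2)+z_3h(z_1,z_2)$ with $\deg g\leqslant c$ and $\deg h\leqslant c-1$. This leaves $\binom{c+2}{2}+\binom{c+1}{2}=(c+1)^2$ coefficients.
\end{itemize}
Let $P$ be the orthogonal projector onto the range of $A$, so that $PA=A$ and $\|P\|_F^2=\rank A$. The Cauchy--Schwarz inequality now gives \eqref{eq:poly}:
\[
N|q(y)|=|\tr(PA)|\leqslant\|P\|_F\|A\|_F\leqslant(c+1)N\|q\|.
\]

\emph{Step 2: some polynomial $q$ of degree at most $c$ satisfies $|e_i-q|\leqslant\delta_i$ on $\Gamma$.}
The binomial series $(1-s)^{-1/2}=\sum_{m\geqslant0}a_ms^m$ has positive coefficients, and squaring it shows that $\sum_{m+n=l}a_ma_n=1$ for each $l$. For $x\in\mathcal{X}$ and $y\in\Gamma$, let $t=|x|/r_2$ and let $\theta$ be the angle between $x$ and $y$ (if $x=0$, use any fixed direction for $x$). Then
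\begin{equation}\label{eq:series}
r_2K(x,y)=\bigl|(1-t\mathrm{e}^{\mathrm{i}\theta})^{-1/2}\bigr|^2
=\sum_{m,n\geqslant0}a_ma_nt^{m+n}\cos\bigl((m-n)\theta\bigr),
\end{equation}
with absolute convergence. The terms with $|m-n|\leqslant c$ sum to a polynomial of degree at most $c$ in $\cos\theta$, and $\cos\theta$ is linear in $y\in\Gamma$. The other terms have $m+n>c$, so their sum has absolute value at most $\sum_{l>c}t^l$. Thus $K(x,\cdot)$ differs on $\Gamma$ from a polynomial of degree at most $c$ by no more than
\[
\frac{t^{c+1}}{r_2(1-t)}\leqslant\frac{1}{r_2-r_1}\left(\frac{r_1}{r_2}\right)^{c+1}.
\]
To obtain $q$, apply this to each kernel function in \eqref{eq:error}. The absolute values of their coefficients sum to at most $1+|\Xrep|\,\|u_i\|_\infty$.

\emph{Step 3: conclusion.}
This $q$ satisfies $\|q\|\leqslant\|e_i\|+\delta_i$, so on $\Gamma$
\[
|e_i|\leqslant|q|+\delta_i\leqslant(c+1)\|q\|+\delta_i\leqslant(c+1)\|e_i\|+(c+2)\delta_i.
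\]
The function $e_i$ is harmonic for $|y|>r_1$ and tends to zero at infinity, so the maximum principle extends the bound to $\mathcal{Y}$.
\end{proof}

Taking the root mean square of \eqref{eq:bound} over $y\in Y_0$ gives Theorem~1 of \cite{xingchow}.

\begin{theorem}[Xing--Chow error bound]\label{thm:main}
Let $Y_p$ and $c$ be as in Proposition~\ref{prop:main}, and let the ID \eqref{eq:proxy} have precision $\varepsilon\sqrt{|Y_p|}$. Then, for every $x_i\in X_0$,
\begin{align*}
\frac{\|e_i(Y_0)\|_2}{\sqrt{|Y_0|}}
&\leqslant(c+1)\frac{\|e_i(Y_p)\|_2}{\sqrt{|Y_p|}}
+(c+2)\frac{1+|\Xrep|\,\|u_i\|_\infty}{r_2-r_1}\left(\frac{r_1}{r_2}\right)^{c+1}\\
&\leqslant(c+1)\varepsilon
+(c+2)\frac{1+|\Xrep|\,\|u_i\|_\infty}{r_2-r_1}\left(\frac{r_1}{r_2}\right)^{c+1}.
\end{align*}
\end{theorem}

Several ingredients of the proof are due to others. The maximum principle and the splitting of $e_i$ into a polynomial and a remainder are retained from \cite{xingchow}. The factorization in \eqref{eq:series} is the classical device for bounding Legendre polynomials \cite[Section~4.9]{szego}. The triangle inequalities in Step~3 are standard in discrete least squares approximation \cite{calvi}. The inequality $|\tr A|^2\leqslant\rank(A)\|A\|_F^2$ is a familiar tool for bounding ranks from below; see, e.g., Alon \cite{alon}.

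Inequality \eqref{eq:poly} is also known. By exactness of the quadrature, it is the sharp $L^2$--$L^\infty$ Nikolskii inequality on the sphere \cite[Eq.~(1.6)]{dai}, and it underlies the uniform norm bound $c+1$ for hyperinterpolation \cite{sloan}. It is usually proved by taking an orthonormal basis and showing that the sum of the squares of the basis functions is constant, either from the addition theorem or from rotation invariance \cite[Chapter~IV]{stein}. Step~1 rests on the same two facts as the latter argument, symmetry and dimension, but needs no orthonormal basis or reproducing kernel. The matrix $A$ is the one ingredient that we have not seen elsewhere. It replaces the coefficient recovery, the discrete orthogonality relations and the addition theorem in \cite{xingchow}.

\section{Selection of \texorpdfstring{$Y_p$}{Yp}}

The proof of Theorem~\ref{thm:main} is complete. Two small changes to it widen the choice of proxy points and reduce the truncation term.

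\begin{proposition}\label{prop:weights}
Let $c\geqslant0$ be an integer. Let $w_1,\dots,w_N>0$ be such that $\sum_jw_jf(y_j)$ is the mean of $f$ over $\Gamma$ for every polynomial $f$ of degree at most $2c$. Put $\rho=r_1/r_2$ and
\[
\|f\|_w^2=\sum_jw_jf(y_j)^2,\qquad
\gamma=\min\left\{1,\ \frac{2}{\sqrt{\pi(c+1)(1-\rho^2)}}\right\}.
\]
Then $|e_i(y)|\leqslant(c+1)\|e_i\|_w+(c+2)\gamma\delta_i$ for all $x_i\in X_0$ and $y\in\mathcal{Y}$.
\end{proposition}

\begin{proof}
Exactness for constants gives $\sum_jw_j=1$. In Step~1, take $A_{jk}=\sqrt{w_jw_k}\,q(R_jy_k)$. This scaling preserves the rank and gives $\tr A=q(y)$ and $\|A\|_F=\|q\|_w$. Hence $|q(y)|\leqslant(c+1)\|q\|_w$.

In Step~2, the coefficients $a_m=4^{-m}\binom{2m}{m}$ decrease. The sum of the terms of \eqref{eq:series} with $|m-n|>c$ is therefore bounded in absolute value by
\[
2\sum_{k>c}t^k\sum_{n\geqslant0}a_{n+k}a_nt^{2n}
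\leqslant\frac{2a_{c+1}}{\sqrt{1-t^2}}\,\frac{t^{c+1}}{1-t}.
\]
By $t\leqslant\rho$ and Wallis's inequality $a_m\leqslant(\pi m)^{-1/2}$ for $m\geqslant1$, Step~2 holds with $\gamma\delta_i$ in place of $\delta_i$. Step~3 is unchanged.
\end{proof}

For example, the product of the $(c+1)$-point Gauss--Legendre rule in the cosine of the polar angle with $2c+1$ equally spaced longitudes has positive weights and is exact to degree $2c$. It is explicit for every $c$ and has $N=(c+1)(2c+1)$ points. For the values $\rho=1/2$ and $c=30$ tested in \cite{xingchow}, this is $1891$ points, against $1862$ for the tabulated equal-weight rule \cite{womersley} used there, and $\gamma<0.24$.

The degree can be chosen as in \cite[Section~4]{xingchow}. Scale column $j$ of $K(X_0,Y_p)$ by $\sqrt{w_j}$ and compute an ID of precision $\varepsilon$ with $\|u_i\|_\infty\leqslant C$ and $|\Xrep|\leqslant N$. Then $\|e_i\|_w\leqslant\varepsilon$. With the product rule and any $c$ satisfying
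\[
\gamma\,\frac{1+C(c+1)(2c+1)}{r_2-r_1}\,\rho^{c+1}\leqslant\varepsilon,
\]
Proposition~\ref{prop:weights} bounds the error in every entry of \eqref{eq:target} by $(2c+3)\varepsilon$. When $r_2-r_1\geqslant1$, such a $c$ can be chosen depending only on $\rho$, $C$ and $\varepsilon>0$. This recovers the conclusion of \cite{xingchow} that, under these conditions, larger proxy spheres need no more points.

\section{Conclusion}

The error bound of \cite{xingchow} for a proxy sphere with a quadrature rule exact to degree $2c$ follows from a trace inequality, a binomial series and the maximum principle. The factor $c+1$ is the square root of a bound on the rank of a matrix of samples. The trace step does not involve the kernel and accepts any polynomial approximation on the sphere. This is why the proof extends with little change to positive weights and to a truncation estimate that is sharper for large $c$.

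\end{document}
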